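# THE UNCONDITIONAL BOOTSTRAP OF THE MEAN CAN CONVERGE OUTSIDE EVERY DOMAIN OF ATTRACTION

Claude

*Autonomous unpublished manuscript*

> If Efron's bootstrap sum from i.i.d. copies of $X$, centered at the sample mean and normed by constants, converges unconditionally to a nondegenerate law, then that law is stable, of index $\alpha$ say. We show that this forces $X$ into a domain of attraction except when $\alpha<2$ is the real part of a complex root of $\sum_{k\ge1}k^s/(k+1)!=1$. There is a counterexample at each such $\alpha$, and these indices form a countable dense subset of $[1,2)$.

*AMS subject classifications.* Primary 62E20, 62F40; secondary 60F05, 30B50.

*Key words and phrases.* Unconditional bootstrap, domain of attraction, zeros of Dirichlet series.

**1. Introduction.** Throughout, $X,X_1,X_2,\dots$ are i.i.d. nondegenerate real random variables, $S_n=\sum_{i\le n}X_i$ and $\overline X_n=S_n/n$. Given the sample, $\hat X_{n1},\hat X_{n2},\dots$ are drawn with replacement from $X_1,\dots,X_n$. The bootstrap of Efron (1979) uses the conditional law of

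$$T_n=\sum_{j=1}^n(\hat X_{nj}-\overline X_n).$$

This law is random, and what its convergence requires of $X$ depends on the mode of convergence. For nonrandom norming and nondegenerate limits, Giné and Zinn (1989) proved that almost sure convergence requires $EX^2<\infty$, and that convergence in probability requires attraction to the normal law. [For random norming see Sepanski (1993) and Hall (1990), respectively.] In the other stable domains the conditional law converges in distribution to a random limit [Athreya (1987), Knight (1989)]. Limit theorems and necessary conditions for triangular arrays are given by Cuesta-Albertos and Matrán (1998) and del Barrio, Matrán and Cuesta-Albertos (1999).

Weaker than all these modes is convergence of the mean of the random law, that is, of the unconditional law of $T_n$. This is the law seen in a simulation that draws one resample from each sample [Giacomini, Politis and White (2013)]. Its relation to the conditional law is a theme of the survey by Csörgő and Rosalsky (2003). In this note we ask whether unconditional convergence still forces $X$ into a domain of attraction.

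The answer depends on the arithmetic of the index $\alpha$ of the limit, which is always stable. It is yes for $\alpha=2$. Thus, for centering at the sample mean and a normal limit, "in probability" in the Giné–Zinn theorem can be weakened to "in mean." It is also yes for $\alpha<1$. But it is no exactly when $\alpha\in(0,2)$ is the real part of a root of

$$\sum_{k=1}^\infty\frac{k^s}{(k+1)!}=1,\tag{1}$$

and such $\alpha$ are dense in $[1,2)$. At these indices the bootstrap sums can converge although no normalization of $S_n$ has a nondegenerate limit (Theorems 1 and 3). If the bootstrap sum is centered by constants instead, the exceptional indices have closure $[\alpha_*,2]$, where $\alpha_*=0.59\ldots$ is determined by the Liouville function.

We also show that every $\alpha\in(0,2)$ is exceptional for some resample size proportional to $n$ (Theorem 5). On the other hand, there are no exceptional indices if two replicates converge jointly (Theorem 6). Self-normalization removes them too, at the price of admitting slowly varying tails (Theorem 7).

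The closest work in method is that of Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009) and Damek, Mikosch, Rosiński and Samorodnitsky (2014). They showed that regular variation passes from a product to a factor when certain Mellin transforms do not vanish, and that zeros produce log-periodic counterexamples. The Tauberian step and the periodic perturbation in Theorem 1 are theirs, and we include the short arguments. What we add there is a reduction of the bootstrap to such a product with no assumption on $X$. The zeros are then located by the method of Bohr (1918), which Davenport and Heilbronn (1936) applied to the Hurwitz zeta function.

**2. Results and proofs.** We allow a general resample size $m_n$ with $m_n/n\to c\in(0,\infty)$. For a fixed real $\kappa$, set

$$T_n=\sum_{j=1}^{m_n}(\hat X_{nj}-\overline X_n)+\kappa S_n.$$

Efron's statistic has $m_n=n$ and $\kappa=0$, and the uncentered sum $\sum_{j\le n}\hat X_{nj}$ has $m_n=n$ and $\kappa=1$. Arbitrary random centerings cannot be allowed here, since a very large norming constant followed by centering at $X_1$ gives a nondegenerate unconditional limit for every $X$.

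Let $N$ be Poisson with mean $c$ and independent of $X$. Put $W=N-c+\kappa$ and

$$A(s)=E\big[|W|^s;\,W\ne0\big],\qquad B(s)=E\big[\operatorname{sgn}(W)|W|^s;\,W\neq0\big].$$

These functions are entire and tend to infinity as $s\to+\infty$, so they have at most countably many zeros. We write $P^*$ and $E^*$ for probability and expectation given the sample. Convergence in law is always unconditional.

Let $D(\alpha)$ denote the union of the domains of attraction of the $\alpha$-stable laws. We use the classical criteria [Feller (1971), Chapter XVII]. A nondegenerate $Y$ is in $D(2)$ if and only if $x^2P\{|Y|>x\}=o(E(Y^2\wedge x^2))$. For $\alpha<2$, $Y\in D(\alpha)$ with norming constants $a_n$ if and only if

$$nP\{\pm Y>a_nx\}\to d_\pm x^{-\alpha}\quad\text{for all }x>0,\qquad d_++d_->0.\tag{2}$$

The $a_n$ then vary regularly with exponent $1/\alpha$. Such constants exist if and only if

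$$P\{|Y|>x\}\text{ varies regularly with exponent }-\alpha\quad\text{and}\quad\lim_{x\to\infty}\frac{P\{Y>x\}}{P\{|Y|>x\}}\text{ exists}.\tag{3}$$

**THEOREM 1.** *Let $m_n/n\to c\in(0,\infty)$ and $\kappa\in\mathbb R$.*

(a) *Suppose that, for constants $a_n>0$ and $b_n$, $T_n/a_n-b_n$ converges in law to a nondegenerate limit. Then the limit is stable, of some index $\alpha\in(0,2]$. If $\alpha=2$, or if $AB$ has no zero on the line $\operatorname{Re}s=\alpha$, then $X\in D(\alpha)$. If $\alpha<2$ and $A$ has no zero on this line, then $P\{|X|>x\}$ varies regularly with exponent $-\alpha$.*

(b) *Suppose that $0<\alpha<2$ and that $AB$ has a zero on the line $\operatorname{Re}s=\alpha$. Then there is an $X$ in no domain of attraction for which $T_n/n^{1/\alpha}-b_n$ converges in law, for suitable $b_n$, to a nondegenerate $\alpha$-stable limit. If the zero is a zero of $A$, then $X$ can be taken symmetric, with a tail that does not vary regularly.*

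**PROOF.** A translation of $X$ changes $T_n$ by a constant. So, here and in the later proofs, we assume that $EX=0$ whenever $EX^2<\infty$. Let $V_n=\sum_{i\le n}(X_i-\overline X_n)^2$. Then

$$n\overline X_n^2\Big/\sum_{i\le n}X_i^2\to0\quad\text{and}\quad V_n\Big/\sum_{i\le n}X_i^2\to1\qquad\text{a.s.}\tag{4}$$

If $EX^2<\infty$, this is the law of large numbers. If $EX^2=\infty$, it follows from Lemma 2 of Giné and Zinn (1989), according to which $(n^{-1}\sum|X_i|)^2/(n^{-1}\sum X_i^2)\to0$ a.s. This fact lets us Poissonize without knowing anything about the tails of $X$.

**LEMMA 2.** *For each $n$ one can construct $T_n$ together with i.i.d. copies $W_1,\dots,W_n$ of $W$, independent of the sample, so that $Z_n=\sum_{i\le n}W_iX_i$ satisfies $(T_n-Z_n)/V_n^{1/2}\to0$ in probability. If either $T_n/a_n-b_n$ or $Z_n/a_n-b_n$ is tight, then $(T_n-Z_n)/a_n\to0$ in probability.*

**PROOF OF LEMMA 2.** Let $M$ be Poisson with mean $cn$, independent of everything else. Let $N_i$ be the number of times the index $i$ is chosen in the first $M$ draws. The $N_i$ are i.i.d. copies of $N$, and we put $W_i=N_i-c+\kappa$. With $Y_j=\hat X_{nj}-\overline X_n$,

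$$Z_n-T_n=\sum_{j\le M}Y_j-\sum_{j\le m_n}Y_j+(M-cn)\overline X_n.$$

We have $E^*Y_j=0$, $E^*Y_j^2=V_n/n$ and $E|M-m_n|=o(n)$. Hence, by (4),

$$E^*(Z_n-T_n)^2=n^{-1}V_nE|M-m_n|+cn\overline X_n^2=o(V_n)\quad\text{a.s.}$$

This proves the first assertion.

For the second it suffices to show that $V_n/a_n^2$ is tight. Suppose that $T_n/a_n-b_n$ is tight, and let $\Delta_n$ be the difference of two conditionally independent copies of $T_n$. Then $\Delta_n/a_n$ is tight. Also $E^*\Delta_n^2=2m_nV_n/n$, and $E^*\Delta_n^4\le CV_n^2$ because $E^*Y_1^4\le V_n^2/n$. By the Paley–Zygmund inequality, $P^*\{\Delta_n^2\ge m_nV_n/n\}\ge p_0$ for a constant $p_0>0$ and all large $n$. Therefore

$$P\{m_nV_n/n>Ka_n^2\}\le p_0^{-1}P\{\Delta_n^2>Ka_n^2\},$$

which gives the tightness. If instead $Z_n/a_n-b_n$ is tight, use two copies of $Z_n$. In that case $E^*\Delta_n^2=2c\sum X_i^2$ and $E^*\Delta_n^4\le C(\sum X_i^2)^2$, while $V_n\le\sum X_i^2$. □

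We prove (a). By Lemma 2, $Z_n/a_n-b_n$ has the same limit as $T_n/a_n-b_n$. So the limit is stable and $WX\in D(\alpha)$. Let $\delta$ be the smallest nonzero value of $|W|$. Then

$$P\{W\ne0\}\,P\{|X|>x\}\le P\{|WX|>\delta x\}.\tag{5}$$

Moreover $E(W^2X^2\wedge\delta^2x^2)\le E(W^2\vee\delta^2)\,E(X^2\wedge x^2)$. If $\alpha=2$, these two inequalities transfer the criterion for $D(2)$ from $WX$ to $X$.

Now let $\alpha<2$, so that (2) holds for $Y=WX$. Put $\nu_n=nP\{X/a_n\in\cdot\}$ on $\mathbb R\setminus\{0\}$. The function $x^3P\{|WX|>x\}$ is locally bounded and varies regularly with a positive exponent. It is therefore asymptotic to its supremum over $(0,x]$. With (5), this gives

$$\nu_n\{|y|>x\}\le C(1+x^{-3}),\qquad\limsup_n\nu_n\{|y|>x\}\le Cx^{-\alpha},\tag{6}$$

the first bound holding for all large $n$, uniformly in $x>0$. By Helly's theorem, every subsequence has a further subsequence along which $\int f\,d\nu_n\to\int f\,d\nu$ for all bounded continuous $f$ vanishing near $0$. Here $\nu$ is a measure with $\nu\{|y|>x\}\le Cx^{-\alpha}$.

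For such a limit $\nu$, define the bounded functions

$$g(t)=e^{\alpha t}\nu\{|y|>e^t\},\qquad h(t)=e^{\alpha t}\big(\nu\{y>e^t\}-\nu\{y<-e^t\}\big).$$

Condition on $W$ in (2) and use dominated convergence, which is justified by (6) and $E|W|^3<\infty$. For all but countably many $t$ we obtain

$$\begin{aligned}E\big[|W|^\alpha g(t-\log|W|);\,W\ne0\big]&=d_++d_-,\\ E\big[\operatorname{sgn}(W)|W|^\alpha h(t-\log|W|);\,W\ne0\big]&=d_+-d_-.\end{aligned}\tag{7}$$

The left sides are the convolutions of $g$ and $h$ with finite signed measures whose Fourier transforms are $A(\alpha+i\theta)$ and $B(\alpha+i\theta)$.

Wiener's theorem says that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$ [Rudin (1991), Chapter 9]. Let $\rho$ be a finite signed measure whose transform has no zero. Applying the theorem to the convolution of $\rho$ with a Gaussian density, we see that a bounded $u$ with $u*\rho=0$ a.e. vanishes a.e.

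If $A$ has no zero on the line, we apply this to $g-(d_++d_-)/A(\alpha)$. By right continuity, $g\equiv(d_++d_-)/A(\alpha)$. This constant does not depend on the subsequence, so $nP\{|X|>a_nx\}$ converges to a positive multiple of $x^{-\alpha}$. Hence the tail of $|X|$ varies regularly. If $B$ also has no zero on the line, then likewise $h\equiv(d_+-d_-)/B(\alpha)$. Thus $X$ satisfies a relation of the form (2), and $X\in D(\alpha)$.

We prove (b). Let $\alpha+i\theta$ be the zero. Put $\eta=1$ if it is a zero of $A$, in which case $\theta\ne0$, and put $\eta=-1$ otherwise. Let $\varphi(t)=\cos\theta t$ if $\theta\ne0$, and $\varphi(t)=\cos|t|^{1/2}$ if $\theta=0$. For small $\varepsilon>0$ and large $x_0$, define the law of $X$ by

$$P\{X>x\}=x^{-\alpha}\big(1+\varepsilon\varphi(\log x)\big),\qquad P\{X<-x\}=x^{-\alpha}\big(1+\eta\varepsilon\varphi(\log x)\big),\qquad x\ge x_0,$$

with the remaining mass at $0$. These functions decrease because $\varphi$ and $\varphi'$ are bounded on $[1,\infty)$.

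The tails are of exact order $x^{-\alpha}$, so $X$ could only belong to $D(\alpha)$. But the first condition in (3) fails if $\eta=1$, and the second fails if $\eta=-1$. So $X$ is in no domain of attraction.

We compute the tails of $WX$ by conditioning on $W$. The event $\{|W|>x/x_0\}$ is negligible, since $W$ has moments of all orders. For $\theta\ne0$ we find

$$\begin{aligned}x^\alpha P\{|WX|>x\}&=2A(\alpha)+(1+\eta)\varepsilon\operatorname{Re}\big(x^{-i\theta}A(\alpha+i\theta)\big)+o(1),\\ x^\alpha\big(P\{WX>x\}-P\{WX<-x\}\big)&=(1-\eta)\varepsilon\operatorname{Re}\big(x^{-i\theta}B(\alpha+i\theta)\big)+o(1).\end{aligned}$$

For $\theta=0$ we have $\eta=-1$, and the first line is unchanged. The right side of the second becomes $2\varepsilon B(\alpha)\varphi(\log x)+o(1)$, because $\varphi(t-a)-\varphi(t)\to0$ as $t\to\infty$ for each $a$.

In every case the oscillating terms vanish, and $x^\alpha P\{\pm WX>x\}\to A(\alpha)>0$. So $Z_n/n^{1/\alpha}-b_n$ has a nondegenerate $\alpha$-stable limit for suitable $b_n$. By Lemma 2, so does $T_n/n^{1/\alpha}-b_n$. □

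Call $\alpha$ *exceptional* if some $X$ in no domain of attraction satisfies the hypothesis of Theorem 1(a) with a limit of index $\alpha$. By the theorem, the exceptional indices are precisely the real parts in $(0,2)$ of the zeros of $AB$. We now locate them for $m_n=n$.

Let $\Omega(k)$ be the number of prime factors of $k$, counted with multiplicity, so that $(-1)^{\Omega(k)}$ is the Liouville function. Put

$$L(\sigma)=\sum_{k=1}^\infty(-1)^{\Omega(k)}\frac{k^\sigma}{k!}.$$

**THEOREM 3.** *Let $m_n=n$.*

(a) *For the centered sum $(\kappa=0)$, the exceptional indices are the real parts in $(0,2)$ of the roots of* (1). *They form a countable dense subset of $[1,2)$ that contains $1$. For every $\alpha<2$, convergence to a nondegenerate $\alpha$-stable law implies that $P\{|X|>x\}$ varies regularly.*

(b) *For the uncentered sum $(\kappa=1)$, the exceptional indices are the real parts in $(0,2)$ of the zeros of $\sum_{k\ge1}k^s/k!$. They form a countable set with closure $[\alpha_*,2]$, where $\alpha_*=0.59\ldots$ is the only zero of $L$ in $[0,2]$. At each of them there is a nonnegative counterexample whose tail does not vary regularly.*

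**PROOF.** The following lemma reduces the existence of zeros to four signs.

**LEMMA 4.** *Let $f(s)=\sum_{k\ge1}f_kk^s$ have real coefficients and converge absolutely for all $s$. Fix $\sigma\in\mathbb R$ and two disjoint sets of primes. Let $\Omega_1(k)$ and $\Omega_2(k)$ count, with multiplicity, the prime factors of $k$ in these sets, and put*

$$F(z,w)=\sum_{k\ge1}f_kk^\sigma z^{\Omega_1(k)}w^{\Omega_2(k)},\qquad|z|=|w|=1.$$

*If the product of the four numbers $F(\pm1,\pm1)$ is negative, then $f$ has zeros with real parts arbitrarily close to $\sigma$.*

**PROOF OF LEMMA 4.** Suppose that $F$ has no zero. Then the winding number of $z\mapsto F(z,w)$ about $0$ does not depend on $w$. For $w=\pm1$ we have $F(\bar z,w)=\overline{F(z,w)}$, so this number is $1/\pi$ times the change of argument along the upper half circle. It is thus odd exactly when $F(1,w)F(-1,w)<0$. By hypothesis this happens for just one of $w=\pm1$, a contradiction.

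So $F(z,w)=0$ at some point. Let $\chi(k)=z^{\Omega_1(k)}w^{\Omega_2(k)}$. The logarithms of the primes are linearly independent over $\mathbb Q$, so Kronecker's theorem provides real $t_j$ with $p^{it_j}\to\chi(p)$ for every prime $p$. Then $f(s+it_j)\to\sum f_k\chi(k)k^s$ locally uniformly. The limit vanishes at $\sigma$, and it is not identically zero by the uniqueness theorem for Dirichlet series. Hurwitz's theorem completes the proof. □

In case (a), $W=N-1$. With $R(s)=\sum_{k\ge2}k^s/(k+1)!$ we have

$$eA(s)=\tfrac32+R(s),\qquad eB(s)=-\tfrac12+R(s).$$

So $B(s)=0$ is equation (1). From $EW=0$ and $EW^2=1$ we get $R(1)=\frac12$ and $R(2)=e-\frac32<\frac32$. Also $|R(s)|\le R(\operatorname{Re}s)$, and $R$ increases strictly on the real line. Hence $A$ has no zero with $\operatorname{Re}s\le2$, $B$ has none with $\operatorname{Re}s<1$, and $B(1)=0$. By Theorem 1, only the density remains to be proved.

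Fix $\sigma\in(1,2)$ and write $r_k=k^\sigma/(k+1)!$. We apply Lemma 4 to $f=eB$ and the sets $\{2\}$ and $\{3\}$. First, $F(1,1)=R(\sigma)-\frac12>0$. At each of the other three points, $r_2$ or $r_3$ appears with a minus sign. Since $r_2/r_3\ge16/9$, the value of $F$ there is at most $R(\sigma)-2r_3-\frac12$.

Now $R(\sigma)-2r_3=r_2-r_3+\sum_{k\ge4}r_k$ increases on $[1,2]$, because $16/9>\log3/\log2$. At $\sigma=2$ it equals $e-\frac94<\frac12$. So those three values of $F$ are negative, and Lemma 4 proves the density.

In case (b), $W=N$ and $eA=eB=f$, where $f(s)=\sum_{k\ge1}k^s/k!$. If $X$ is the symmetric example in the proof of Theorem 1(b), then $W|X|=|WX|$ has a tail asymptotic to $2A(\alpha)x^{-\alpha}$. By Lemma 2, $|X|$ is then a nonnegative counterexample.

Write now $r_k=k^\sigma/k!$ with $0\le\sigma\le2$, and note that

$$r_{k+1}/r_k\le(k+1)/k^2.\tag{8}$$

The numbers $q_k=r_k\log k$ satisfy $q_4\le\frac23q_2$, $q_5\le\frac14q_3$, and $q_{k+1}\le\frac12q_k$ for $k\ge5$. Hence

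$$L'(\sigma)\le-q_2-q_3+q_4+2q_5<0.$$

Since $L(0)\ge3-e>0$ and $L(1)\le e-3<0$, the function $L$ has exactly one zero $\alpha_*$ in $[0,2]$, and $\alpha_*\in(0,1)$. Summing the series gives $L(0.59)>0.004$ and $L(0.6)<-0.002$.

Let $\alpha_*<\sigma<2$. We apply Lemma 4 with $\{2\}$ and the set of odd primes. At all four points $r_4$ has a plus sign, and $r_4>\sum_{k\ge5}r_k$ by (8). Therefore

$$F(1,1)>0,\qquad F(1,-1)>1+r_2-r_3>0,\qquad F(-1,1)>1-r_2+r_3>0.$$

The last inequality holds because $(1+r_3)^2\ge4r_3\ge\frac32r_2^2$. Since $F(-1,-1)=L(\sigma)<0$, the point $\sigma$ lies in the closure of the exceptional set.

Finally let $0<\sigma<\alpha_*$ and $\theta\in\mathbb R$. The function $\psi(k)=(-1)^{\Omega(k)}k^{i\theta}$ is completely multiplicative and has modulus one. Put

$$d(k)=1-\operatorname{Re}\psi(k)=\tfrac12|1-\psi(k)|^2.$$

The triangle inequality gives $d(k)\le\Omega(k)^2\sum_{p\mid k}d(p)$, where $p$ runs over primes. Consequently

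$$\operatorname{Re}f(\sigma+i\theta)-L(\sigma)=-\sum_k(-1)^{\Omega(k)}r_kd(k)\ge\sum_pd(p)\Big(r_p-\sum_{j\ge2}\Omega(jp)^2r_{jp}\Big).$$

Here $\Omega(jp)\le j$. Since $\sigma\le1$, we also have

$$r_{jp}/r_p\le(p-1)!/(jp-1)!\le1/(2j-1)!.$$

As $\sum_{j\ge2}j^2/(2j-1)!<1$, every term of the sum over $p$ is nonnegative. Thus $\operatorname{Re}f(\sigma+i\theta)\ge L(\sigma)>0$, and $\sigma$ is not exceptional. □

For one resample size only countably many indices are exceptional. The next result shows that any given index below $2$ becomes exceptional for a suitable resample size.

**THEOREM 5.** *Let $\kappa=0$ and fix $\alpha\in(0,2)$. Let $\mathcal C_\alpha$ be the set of $c>0$ for which there is a symmetric $X$, with a tail that does not vary regularly, such that $T_n/n^{1/\alpha}$ has a nondegenerate $\alpha$-stable limit whenever $m_n/n\to c$. Then $\mathcal C_\alpha$ is dense in some half-line $[c_0,\infty)$. If $\alpha>1$, it is also dense in a neighborhood of $1$.*

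**PROOF.** Write $A_c$ for $A$. Symmetric sums need no centering, so by Theorem 1(b) it suffices to find $c$ for which $A_c$ has a zero on the line $\operatorname{Re}s=\alpha$. Let $r_k=P\{N=k\}|k-c|^\alpha$ for $k\ge0$, and consider the open set of $c$ for which

$$\max_kr_k<\tfrac12\sum_kr_k.\tag{9}$$

This set contains all large $c$. Indeed, $\sum r_k$ is of exact order $c^{\alpha/2}$ by the central limit theorem, while $P\{N=k\}(k-c)^2\le c$ gives

$$\max_kr_k\le c^{\alpha/2}\max_kP\{N=k\}^{1-\alpha/2}=o(c^{\alpha/2}).$$

If $\alpha>1$, the set also contains $c=1$. There the largest term is $r_0$, and the sum of the others exceeds it by $B(\alpha)>0$.

It is therefore enough to approximate a transcendental $c$ satisfying (9) by points of $\mathcal C_\alpha$. Fix such a $c$. All the $r_k$ are then positive.

We first split the indices into three groups, each with less than half of the total weight $\sum r_k$, and with all large indices in the third. Let $j$ be the first index at which the partial sums reach half of the total, and take $\{k<j\}$, $\{j\}$ and $\{k>j\}$. If the third group has exactly half of the weight, move one very large index into the second.

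Put

$$\mathbf v_k=r_k\big(1,\ \log|k-c|,\ (c-k)^{-1}\big)\in\mathbb R^3.$$

Let $\mathbf g_1,\mathbf g_2,\mathbf g_3$ be the sums of the $\mathbf v_k$ over the groups, and let $\mathbf g\ne0$ be their total. We can arrange that the $\mathbf g_i$ are linearly independent. For every $K$ the vectors $\mathbf v_k$, $k\ge K$, span $\mathbb R^3$. So there are arbitrarily large $k\ne l$ with $\det(\mathbf v_k,\mathbf v_l,\mathbf g)\ne0$. This determinant is the alternating sum of the four numbers

$$\det(\mathbf g_1+x\mathbf v_k,\ \mathbf g_2+y\mathbf v_l,\ \mathbf g),\qquad x,y\in\{0,1\},$$

so one of them is nonzero. Move $k$ to the first group if $x=1$, and $l$ to the second if $y=1$. For large $k$ and $l$, each group still has less than half of the weight.

The three weights are now the sides of a nondegenerate triangle. Hence there are complex numbers $\zeta_1,\zeta_2,\zeta_3$ of modulus one, spanning $\mathbb C$ over $\mathbb R$, such that the real linear map

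$$\Lambda(\mathbf x)=\sum_{i=1}^3\zeta_i\langle\mathbf g_i,\mathbf x\rangle$$

vanishes at $(1,0,0)$. Since $\Lambda$ maps $\mathbb R^3$ onto $\mathbb C$, the map $(u,v)\mapsto\Lambda(0,u,v)$ is invertible. Set $\chi_k=\zeta_i$ for $k$ in the $i$th group, and define

$$\Phi(u,v)=\sum_k\chi_kr_k\exp\Big(iu\log|k-c|+\frac{iv}{c-k}\Big),\qquad(u,v)\in\mathbb R^2.$$

Then $\Phi(0,0)=0$, and the derivative of $\Phi$ at the origin is $i\Lambda(0,u,v)$. So $\Phi$ has winding number $\pm1$ along a small circle about the origin.

Because $c$ is transcendental, the numbers $\log|k-c|$ are linearly independent over $\mathbb Q$. By Kronecker's theorem there are $t_j\to\infty$ with $|k-c|^{it_j}\to\chi_k$ for every $k$. For each $k$, locally uniformly in $(u,v)$,

$$(t_j+u)\log|k-c-v/t_j|=t_j\log|k-c|+u\log|k-c|+\frac v{c-k}+o(1).$$

By dominated convergence,

$$A_{c+v/t_j}\big(\alpha+i(t_j+u)\big)\to\Phi(u,v)$$

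locally uniformly. For large $j$ the left side also has nonzero winding number along the circle, so it vanishes at some $(u_j,v_j)$ inside. Then $c+v_j/t_j\in\mathcal C_\alpha$, and these points tend to $c$. □

The counterexamples depend on observing only one resample. For nonrandom limits, Bücher and Kojadinovic (2019) showed that the joint law of two replicates characterizes conditional consistency. Two replicates also suffice here, although they need not be asymptotically independent.

**THEOREM 6.** *Let $\kappa=0$ and $m_n/n\to c\in(0,\infty)$. Let $T_n$ and $T_n'$ be conditionally independent replicates from the same sample. If $(T_n/a_n-b_n,\,T_n'/a_n-b_n)$ converges in law and the limit has nondegenerate marginals, then $X\in D(\alpha)$ for some $\alpha\in(0,2]$.*

**PROOF.** By Theorem 1 we may assume that the marginals are stable of index $\alpha<2$. Apply Lemma 2 to each replicate. It follows that the normed sums of i.i.d. copies of $(WX,W'X)$ converge, where $W'$ is an independent copy of $W$.

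Let $\Pi$ be the Lévy measure of the limit. By the converse central limit theorem [Araujo and Giné (1980)], $nEf(WX/a_n,W'X/a_n)\to\int f\,d\Pi$ for bounded continuous $f$ vanishing near the origin. By (6) and dominated convergence, every subsequential limit $\nu$ of the measures $\nu_n$ satisfies

$$\Pi(\cdot)=E\,\nu\{x:(Wx,W'x)\in\cdot\}\quad\text{on }\mathbb R^2\setminus\{0\}.\tag{10}$$

We claim that, for a large prime $K$, the only nonzero value of $(W,W')$ on the line spanned by $(-c,K-c)$ is that vector itself. Suppose that $(k-c,l-c)=t(-c,K-c)$ with integers $k,l\ge0$ and $t\ne0,1$.

If $t<0$, then $|t|=|k-c|/c\ge\delta/c$, which makes $l$ negative when $K$ is large. If $t>0$, then $1\le k<c$, and $kK/c=K+k-l$ is an integer. So $c$ is rational, say $c=p/q$ in lowest terms, and $p$ divides $kK$. For $K>p$ this means that $p$ divides $k$, although $1\le k<c\le p$. The claim follows.

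By (10), the restriction of $\Pi$ to this line determines $\nu$. So the whole sequence $\nu_n$ converges to $\nu$, which is nonzero by (7). Since $a_{\lfloor tn\rfloor}/a_n\to t^{1/\alpha}$ for $t>0$, both tails of $\nu$ are multiples of $x^{-\alpha}$. Thus $X$ satisfies (2). □

We turn to random norming. Hall (1990) characterized convergence in probability of the conditional law in this case. The next theorem is the unconditional version, and a bootstrap counterpart of the theorem of Chistyakov and Götze (2004) on Student's statistic. The use of moments follows Mason and Zinn (2005).

We need two known facts about $y_i=X_i/(\sum_{j\le n}X_j^2)^{1/2}$, with $0/0=0$. First, $\max_i|y_i|\to0$ in probability if and only if $X\in D(2)$ [O'Brien (1980)]. Second, if $E\sum_iy_i^4\to1-\gamma$ with $0\le\gamma<1$, then $P\{X^2>x\}$ varies regularly with exponent $-\gamma$ [Fuchs, Joffe and Teugels (2002), Mason and Zinn (2005)].

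**THEOREM 7.** *Let $m_n=n$ and $\kappa=0$. Then $T_n/V_n^{1/2}$ converges in law if and only if $X\in D(2)$ or $X$ satisfies* (3) *for some $\alpha\in[0,2)$.*

**PROOF.** By (4) and Lemma 2, we may replace $T_n/V_n^{1/2}$ by $R_n=\sum W_iy_i$. If $X\in D(2)$, then $R_n\to N(0,1)$ in law, by the first fact and Lindeberg's theorem. Assume from now on that $X\notin D(2)$.

Suppose that $R_n$ converges in law. Its sixth moments are bounded, and

$$ER_n^3=E\sum y_i^3,\qquad ER_n^4=3+E\sum y_i^4+o(1).$$

So $E\sum y_i^3$ and $E\sum y_i^4$ converge. By the first fact the second limit is positive, and we write it as $1-\gamma$. By the second fact, $G(x)=P\{|X|>x\}$ varies regularly with exponent $-\alpha$, where $\alpha=2\gamma\in[0,2)$.

It remains to prove the second condition in (3). Represent $|X_i|=q(\xi_i)$, where the $\xi_i$ are uniform on $(0,1)$ and $q(u)=\inf\{x\ge0:G(x)\le u\}$. Let $\beta(u)=E[\operatorname{sgn}X_1\mid\xi_1=u]$, with $\beta(u)=0$ for $u\ge1$. Then

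$$E\sum y_i^3=\int_0^\infty\beta(v/n)k_n(v)\,dv,\qquad k_n(v)=E\Big(1+\sum_{i=2}^n\frac{X_i^2}{q(v/n)^2}\Big)^{-3/2},$$

where $k_n(v)=0$ if $v\ge n$ or $q(v/n)=0$.

The number $J$ of indices $i\ge2$ with $\xi_i\le v/n$ is binomial, and $E[(J+1)^{-1}(J+2)^{-1}]\le v^{-2}$. Hence

$$k_n(v)\le E(1+J)^{-3/2}\le\min(1,2v^{-3/2}).$$

Regular variation gives $G(x-)/G(x)\to1$, and so $nG(q(v/n))\to v$. By Karamata's theorem, the Laplace transform at $t>0$ of $\sum_{i=2}^nX_i^2/q(v/n)^2$ then tends to $\exp(-v\Gamma(1-\gamma)t^\gamma)$. It follows that $k_n\to k$ in $L^1$, where

$$k(v)=\frac1{\Gamma(3/2)}\int_0^\infty t^{1/2}\exp\big(-t-v\Gamma(1-\gamma)t^\gamma\big)\,dt.$$

Thus $\int\beta(v/\tau)k(v)\,dv$ converges as $\tau\to\infty$ through the integers. It also converges through the reals, because dilation is continuous in $L^1$. For $\operatorname{Re}s=1$,

$$\int_0^\infty v^{s-1}k(v)\,dv=\frac{\Gamma(s)\,\Gamma(3/2-\gamma s)}{\Gamma(3/2)\,\Gamma(1-\gamma)^s}\ne0.$$

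By Wiener's theorem we may therefore replace $k$ by the indicator of $(0,1)$. That is, $u^{-1}\int_0^u\beta$ converges as $u\to0$. At $u=G(x)$ this ratio equals $(P\{X>x\}-P\{X<-x\})/G(x)$, which proves (3).

Conversely, assume (3), and arrange the $y_i$ in decreasing order of modulus. If $\alpha>0$, the resulting unit vector converges in law, coordinatewise, to a random unit vector [LePage, Woodroofe and Zinn (1981)]. It therefore converges in law in $\ell^2$.

If $\alpha=0$, the modulus of the first coordinate tends to $1$ in probability [Darling (1952)]. By the computation above, its sign has mean $\int\beta(v/n)e^{-v}\,dv+o(1)$. Now (3) and $G(x-)/G(x)\to1$ imply that $u^{-1}\int_0^u\beta$ converges as $u\to0$. An integration by parts shows that the mean of the sign converges, and we again have convergence in law in $\ell^2$.

The $W_i$ are i.i.d. and independent of the sample, and $(y_i)\mapsto\sum W_iy_i$ is an isometry from $\ell^2$ into $L^2$. Hence $R_n$ converges in law. □

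**REMARK 8.** By Theorem 3(a), only the balance of the two tails can fail for Efron's centered statistic. So it has no counterexample that is symmetric or bounded below. The exception at $\alpha=1$ merely reflects $EW=0$, while all the others come from nonreal roots of (1). A numerical evaluation, not used above, places one such root near $1.93+9.60i$. We do not know whether any rational index in $(1,2)$ is exceptional for this statistic.
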